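# Sharp Filter Bounds and Worst-Case Overfitting Times for Simplicial Complex Neural Networks Trained by Small-Step SGD

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Simplicial Complex Neural (SCN) network passes features between simplices of all orders through one block filter. Its existing analysis bounds the filter norm by the order $s$ of the complex, and bounds the generalization gap of a single smooth layer by a quantity exponential in the number $T$ of training steps. We improve both results. For unit simplex weights and a fixed mixing parameter $\alpha$, the supremum of the filter norm is $\alpha s+\frac12(1-\alpha)\sqrt s+O(\sqrt{\log s})$. On $n$ simplices, the $i$-th singular value is at most $2\log_2(n/i)+11$, whatever the order. We then bound the gap at every depth, for $m\le n$ uniformly sampled simplices, a small step size $\eta$, a bounded Lipschitz loss, and a Lipschitz activation vanishing at zero, such as ReLU. Only the initial weights are assumed bounded. In the limit of large samples, small steps and a low label rate, the bound is attained with its leading constants. In this limit, for features of bounded spectral norm, the worst-case overfitting time $\eta T$ has order $m$ for one layer, $\sqrt m\ln m$ for two layers, and $\sqrt m$ for three or more.**

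***Index Terms*—Block matrices, generalization gap, lower bounds, simplicial complex, singular values, stochastic gradient descent.**

## I. Introduction

Simplicial complexes record relations among nodes, edges, triangles and larger groups in one structure. In [1], Wu et al. introduced the SCN network, in which every simplex receives information from simplices of every order through a filter $B$. They gave two guarantees. First, $\|B\|_2\le s$. Second, a single smooth layer trained by $T$ steps of stochastic gradient descent (SGD) has, with probability $1-\delta$, a generalization gap of at most

$$\frac{\kappa}{m}+(2\kappa+\gamma_\ell)\sqrt{\frac{\ln(1/\delta)}{2m}},\qquad \kappa=\frac{2\alpha_\ell^2\alpha_\sigma^2}{c}\Big[\big(1+c\eta\|B\|_2^2\|X\|_2^2\big)^T-1\Big].\tag{1}$$

Here $X$ is the feature matrix, $\alpha_\ell$ and $\alpha_\sigma$ are Lipschitz constants, $c$ is a smoothness constant, and $\gamma_\ell$ bounds the loss.

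For small steps, (1) becomes vacuous once $\eta T$ is of order $\ln m/\|B\|_2^2$. It also does not cover the two-layer ReLU networks used in the experiments of [1]. Moreover, the norm can describe the filter poorly. A full simplex has one singular value of at least $\alpha s$, but it has $2^{s+1}-1$ singular values in all, and we will see that most of them are bounded by a constant.

Our contributions are as follows.

- For unit simplex weights, we determine the largest filter norm exactly over pure complexes, and to two asymptotic terms over all complexes. We also bound every singular value independently of $s$.
- For uniform sampling and small steps, we bound the gap at every depth, without smoothness and without any assumption on the trained weights. The filter enters the leading term through a root-mean-square singular value, which is bounded independently of $s$.
- We show that this bound is asymptotically attained on many disjoint copies of any complex, as the step size tends to zero. This identifies the worst-case overfitting time at each depth in that limit.
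- For one layer, we replace the exponential in (1) by a linear term, for every step size and every sampling distribution.

Section II reviews earlier work, and Section III describes the model. Section IV contains the results and proofs. Section V concludes.

## II. Related Work

### A. Simplicial Filters

The diagonal blocks of $B$ are sums of symmetrized up-down and down-up random walks. In [8], Alev and Lau bounded the number of large eigenvalues of such walks on pure weighted complexes in terms of the expansion of links. Our singular value bound needs neither purity nor expansion. It uses the double counting behind the local LYM inequality [9]. Our norm bound starts from the splitting of $B$ into diagonal and off-diagonal parts used in [1].

### B. Generalization of Gradient Methods

In [3], Verma and Zhang applied the stability method of Hardt et al. [4] to one graph convolution layer. Ng et al. [2] carried it over to hypergraphs, and (1) comes from their argument.

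The closest multi-layer result is that of Yang et al. [5] for graph convolutional networks. It assumes smoothness and weights that stay bounded during training, and it is exponential in $T$. We remove both assumptions and remain informative up to times of order at least $\sqrt m$. In exchange, our multi-layer bound needs uniform sampling, small steps, and a Frobenius bound on the initial weights.

In [6], Chen et al. obtained polynomial bounds for gradient flow when the loss is globally Lipschitz and smooth in the parameters. This generally fails for unconstrained multi-layer networks. Amir et al. [7] treated convex losses of linear predictors by confining the trajectory to a ball, and we also confine the trajectory.

Our lower bound borrows the scalar dynamics of deep linear networks [10], the conservation of differences of squared layer norms [11], and the monotonicity of the normalized margin [12]. Proposition 1(b) symmetrizes over a sample-dependent hypothesis set, as in [13].

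## III. Methodology

### A. Notations

Let $\mathcal S$ be a finite simplicial complex of order $s\ge1$, with $n_p$ simplices of order $p$ and $n=\sum_p n_p$. Since $\mathcal S$ is closed under taking faces, $s\le\log_2n$. It is *pure* if every simplex lies in an $s$-simplex.

For $p<q$, let $A_{p,q}$ be the $n_p\times n_q$ face incidence matrix, and put $c_{pq}=\binom{q+1}{p+1}$. For a $p$-simplex $\tau$, let $d_q(\tau)$ count the $q$-simplices containing it, and let $h(\tau)$ be the largest order of a simplex containing it. Then

$$d_q(\tau)\ge\binom{h(\tau)-p}{q-p}\qquad\text{for }p<q\le h(\tau).\tag{2}$$

Set $Z_{p,q}=\mathrm{diag}(\max\{1,d_q(\tau)\})$ and $\widehat A_{p,q}=c_{pq}^{-1/2}Z_{p,q}^{-1/2}A_{p,q}$. For $\alpha\in(0,1)$, the filter of [1] is

$$B=\alpha\Delta+(1-\alpha)(E+F),$$

where the nonzero blocks are, with $p<q$ in the last two,

$$\Delta_{pp}=\sum_{i<p}\widehat A_{i,p}^\top\widehat A_{i,p}+\sum_{j>p}\widehat A_{p,j}\widehat A_{p,j}^\top,\qquad E_{pq}=c_{pq}^{-1/2}\widehat A_{p,q},\qquad F_{qp}=\widehat A_{p,q}^\top Z_{p,q}^{-1/2}.$$

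We use unit simplex weights, the default in [1]. Any norm bound needs some such restriction, since a single edge whose nodes have weight $w$ gives $B_{11}=\alpha w$. Theorem 2 and Proposition 1(a) use only that $B$ is entrywise nonnegative, so they hold for all positive weights.

The singular values of $B$ are $\lambda_1\ge\dots\ge\lambda_n$. For a matrix $H$, we write $|H|$ for the vector of Euclidean norms of its rows.

### B. Deep SCN Networks

Let $X=\mathrm{diag}(X_0,\dots,X_s)\neq0$ hold the input features. For a matrix $H$ with one row per simplex, let $\mathrm{blk}(H)=\mathrm{diag}(H_0,\dots,H_s)$, where $H_p$ collects the rows of order $p$. The network of depth $K$, with arbitrary widths, is

$$H^{(1)}=\sigma(BXQ^{(1)}),\qquad H^{(l)}=\sigma\big(B\,\mathrm{blk}(H^{(l-1)})\,Q^{(l)}\big)\quad(2\le l\le K).$$

Each $Q^{(l)}$ stacks one block $Q_p^{(l)}$ per order. A simplex $v$ has a label $y_v$ and a loss $\ell_v=\ell(H^{(K)}_v,y_v)$. We make three assumptions.

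1. The activation acts entrywise, is $\alpha_\sigma$-Lipschitz, and has $\sigma(0)=0$. The loss lies in $[0,\gamma_\ell]$ and is $\alpha_\ell$-Lipschitz in its first argument. Backpropagation may use any fixed choice of derivatives bounded by these constants.
2. The training set $\mathsf T=(v_1,\dots,v_m)$ consists of $m\le n$ independent draws from the uniform distribution $\mu$ on $\mathcal S$.
3. The initial weights are fixed, with $\|Q^{(l)}(0)\|_F\le r$ for all $l$, where $r>0$.

Each SGD step draws a fresh uniform index from $\{1,\dots,m\}$ and updates all layers with step size $\eta$. Let $\mathsf A$ be the sequence of indices, and let $\hat\mu$ be the empirical distribution of $\mathsf T$. As in [1], the *generalization gap* after $T$ steps is

$$G(\mathsf T)=\mathbb E_{\mathsf A}\sum_v(\mu_v-\hat\mu_v)\,\ell_v .$$

The gap of the zero predictor is $G_0(\mathsf T)=\sum_v(\mu_v-\hat\mu_v)\ell(0,y_v)$, which has mean zero. Throughout,

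$$L=\alpha_\ell\alpha_\sigma^K\|X\|_2,\qquad b=\|B\|_2^K.$$

## IV. Theoretical Analysis

We first study the filter. We then bound the gap from above and from below, and finally return to the single-layer model.

### A. Bounds of the Simplicial Complex Filter

Let $C$ be the $(s+1)\times(s+1)$ matrix with entries, for $p<q$,

$$C_{pp}=\alpha s,\qquad C_{pq}=(1-\alpha)\binom{q+1}{p+1}^{-1/2},\qquad C_{qp}=(1-\alpha)\binom{s-p}{q-p}^{-1/2}.$$

*Theorem 1:* Consider complexes of order $s$ with unit simplex weights.

(a) Every pure complex satisfies $\|B\|_2\le\|C\|_2$, with equality for the full $s$-simplex.

(b) Over all complexes,

$$0\le\sup\|B\|_2-\Big(\alpha s+\frac{1-\alpha}{2}\sqrt s\Big)\le4\sqrt{\ln(s+1)}+\frac1{4\alpha}.$$

(c) Every complex satisfies $\lambda_i\le2\log_2(n/i)+11$ for $1\le i\le n$.

The logarithm in (c) is necessary. By (a), a disjoint union of $i$ full simplices has $\lambda_i\ge\alpha s\ge\alpha(\log_2(n/i)-1)$.

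We next define the quantity that governs generalization. Let $\mathcal P$ be the set of products $BV_KB\cdots V_2B$, where each $V_l$ has the form $\mathrm{diag}(u_0I_{n_0},\dots,u_sI_{n_s})$ for a nonnegative unit vector $u$ depending on $l$. For $K=1$, let $\mathcal P=\{B\}$. Every $P\in\mathcal P$ satisfies $0\le P\le B^K$ entrywise and $\|P\|_2\le b$. Put

$$\beta_K=\max_{P\in\mathcal P}\|P\|_F/\sqrt n .$$

*Corollary 1:* For every complex with unit simplex weights,

$$\beta_K\le\Big(\frac1n\sum_i\lambda_i^{2K}\Big)^{1/2}\le(5K+11)^K.$$

### B. Proof of Theorem 1

Lemma 1 shows that incidence matrices between distant orders have little total mass. Lemma 2 isolates the only off-diagonal part of $B$ that can have norm of order $\sqrt s$.

*Lemma 1:* We have $\|\widehat A_{p,q}\|_2\le1$, and hence $0\preceq\Delta\preceq sI$. For every $j\ge1$,

$$\sum_p\|\widehat A_{p,p+j}\|_F^2\le3\cdot2^{-j}n.$$

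*Proof:* The first claim is [1, Lemma 1]. It follows from

$$|y^\top\widehat A_{p,q}x|^2\le\sum_{\tau\subset\rho}\frac{y_\tau^2}{d_q(\tau)}\sum_{\tau\subset\rho}\frac{x_\rho^2}{c_{pq}}\le\|y\|^2\|x\|^2.$$

Let $n_{p,q}$ count the $p$-simplices with $d_q>0$. Summing the squared entries gives $t_{pq}:=\|\widehat A_{p,q}\|_F^2=n_{p,q}/c_{pq}$.

Fix $k$ with $p\le k\le q$. Each of these $p$-simplices lies in at least $\binom{q-p}{k-p}$ simplices of order $k$, so

$$n_{p,q}\binom{q-p}{k-p}\le n_k\binom{k+1}{p+1}.$$

The identity $c_{pq}\binom{q-p}{k-p}=\binom{q+1}{k+1}\binom{k+1}{p+1}$ turns this into $t_{pq}\binom{q+1}{k+1}\le n_k$.

Now let $q=p+j$. If $p+1\le j$, then $\sum_{k=p}^q\binom{q+1}{k+1}\ge2^q$, so $t_{pq}\le2^{-p-j}n$. These terms sum to at most $2\cdot2^{-j}n$. If $p+1>j$, then $c_{pq}\ge\binom{2j}{j}\ge2^j$, so $t_{pq}\le2^{-j}n_p$. These terms sum to at most $2^{-j}n$. ∎

Write $F=F'+F''$, where $F'_{qp}$ keeps the columns $\tau$ of $F_{qp}$ with $h(\tau)=q$, and $F''_{qp}$ keeps those with $h(\tau)>q$. The other columns are zero.

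*Lemma 2:* We have $\|F'\|_2\le\sqrt s$ and $\|E\|_2,\|F''\|_2\le2\sqrt{\ln(s+1)}$.

*Proof:* Each $\tau$ contributes to at most one block row of $F'$, and a block row has at most $s$ nonzero blocks. Lemma 1 and the Cauchy–Schwarz inequality give $\|F'x\|^2\le s\|x\|^2$.

For $N\ge2$, let $S_N=\sum_{j=1}^{N-1}\binom Nj^{-1}$. Its extreme terms equal $1/N$ and the others are at most $\binom N2^{-1}$, so $S_N\le4/N$. Therefore

$$\|E\|_2^2\le\sum_{p<q}c_{pq}^{-1}=\sum_{q=1}^sS_{q+1}\le4\ln(s+1).$$

By the symmetry $j\mapsto N-j$, we also have $\sum_{j=1}^{N-1}(j+1)\binom Nj^{-1}=(N/2+1)S_N\le4$. Using (2), with $N_\tau$ equal to $h(\tau)$ minus the order of $\tau$,

$$\begin{aligned}\|F''x\|^2&\le\sum_q\Big(\sum_{p<q}\frac1{q-p+1}\Big)\sum_{p<q}(q-p+1)\|F''_{qp}x_p\|^2\\&\le\ln(s+1)\sum_\tau x_\tau^2\sum_{j=1}^{N_\tau-1}(j+1)\binom{N_\tau}{j}^{-1}\le4\ln(s+1)\|x\|^2.\qquad∎\end{aligned}$$

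*Proof (Proof of Theorem 1):* (a) In a pure complex, $h(\tau)=s$ for all $\tau$. By (2) and Lemma 1, each block of $B$ has norm at most the corresponding entry of $C$. Hence $\|B\|_2\le\|C\|_2$.

For the full simplex, (2) is an equality. Let $e_p=\mathbf 1/\sqrt{n_p}$. Since $n_pd_q=n_qc_{pq}$, we have $\widehat A_{p,q}e_q=e_p$ and $\widehat A_{p,q}^\top e_p=e_q$. Thus $B$ acts as $C$ on the span of the $e_p$, which gives equality.

(b) For the lower bound, take $u=(s^{-1/2},\dots,s^{-1/2},1)^\top/\sqrt2$. Since $C_{sp}=1-\alpha$ for $p<s$, we get $u^\top Cu\ge\alpha s+\frac12(1-\alpha)\sqrt s$.

For the upper bound, put $f=\alpha s$ and $g=(1-\alpha)\sqrt s$. Lemma 1 gives $\|\alpha\Delta-\frac f2I\|_2\le\frac f2$. The nonzero rows of $F'$ belong to maximal simplices, and its nonzero columns belong to nonmaximal ones. Hence

$$\Big\|\tfrac f2I+(1-\alpha)F'\Big\|_2\le\left\|\begin{pmatrix}f/2&0\\g&f/2\end{pmatrix}\right\|_2=\frac{g+\sqrt{f^2+g^2}}2\le\frac f2+\frac g2+\frac{g^2}{4f}.$$

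The last term is at most $1/(4\alpha)$. Adding the bounds on $E$ and $F''$ proves (b).

(c) Write $B=\sum_{j\ge1}B^{[j]}$, where $B^{[j]}$ collects the terms built from the matrices $\widehat A_{p,p+j}$. It is a combination of four matrices with coefficients $\alpha,\alpha,1-\alpha,1-\alpha$. Each of the four has at most one nonzero block per block row and block column. Each such block is $\widehat A_{p,p+j}$ or its transpose times a contraction. By Lemma 1,

$$\|B^{[j]}\|_2\le2,\qquad\|B^{[j]}\|_F\le2\sqrt{3n}\,2^{-j/2}.$$

The $i$-th singular value of a matrix is at most its Frobenius norm divided by $\sqrt i$. For any integer $J\ge0$, Weyl's inequality gives

$$\lambda_i\le2J+2\sqrt{3n/i}\sum_{j>J}2^{-j/2}\le2J+9\sqrt{n/i}\;2^{-J/2}.$$

Take $J=\lceil\log_2(n/i)\rceil$. ∎

*Proof (Proof of Corollary 1):* We have $\|P\|_F^2\le\|B^K\|_F^2\le\sum_i\lambda_i^{2K}$, by Hölder's inequality for Schatten norms. By (c), comparison with an integral, and Minkowski's inequality,

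$$\Big(\frac1n\sum_i\lambda_i^{2K}\Big)^{\frac1{2K}}\le11+\frac2{\ln2}\Big(\int_0^1\ln^{2K}\frac1x\,dx\Big)^{\frac1{2K}}.$$

The integral equals $(2K)!\le(3K/2)^{2K}$, so the right side is at most $11+5K$. ∎

### C. A Bound of the Generalization Gap at Every Depth

Let $W$ solve $W'=(1+W^2)^{(K-1)/2}$ with $W(0)=0$. Put $U=\sqrt{1+W^2}$, so that

$$W'=U^{K-1},\qquad U'=WU^{K-2}.\tag{3}$$

Define $\Psi_K=WU^{K-1}$. For example,

$$\Psi_1(t)=t,\qquad\Psi_2(t)=\tfrac12\sinh2t,\qquad\Psi_3(t)=\tan t\,\sec^2t.$$

For $K\ge3$, the solution blows up at $t_K=\int_0^{\pi/2}\cos^{K-3}\phi\,d\phi$, and we set $\Psi_K=\infty$ from then on.

*Theorem 2 (Generalization Gap):* Let Assumptions 1–3 hold, let $\varepsilon,\delta\in(0,1)$, and suppose that

$$\eta Lbr^{K-2}\sqrt{T\ln(2Km)}\le\varepsilon^3/140.\tag{4}$$

Put

$$\zeta=\sqrt{\frac mn}+\frac{\ln(3/\delta)}{m^{1/4}},\qquad\Lambda=\beta_K+\frac{8b\zeta}{\varepsilon^2}.$$

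With probability at least $1-\delta$, we have $G_0(\mathsf T)\le\gamma_\ell\sqrt{\ln(3/\delta)/(2m)}$ and

$$G(\mathsf T)\le G_0(\mathsf T)+\frac{2\gamma_\ell}m+(1+\varepsilon)\frac{L\Lambda r^K}{\sqrt m}\,\Psi_K\!\Big((1+\varepsilon)\frac{\eta TL\Lambda r^{K-2}}{\sqrt m}+2\varepsilon\Big).\tag{5}$$

For unit weights, $b\le s^K\le(\log_2n)^K$ by [1, Theorem 1]. Fix $K$, $\varepsilon$ and $\delta$, and suppose that $(\log n)^{4K}\ll m\ll n/(\log n)^{2K}$. Then $\Lambda=\beta_K+o(1)$ uniformly over all complexes. By Corollary 1, (5) then gives a bound independent of the order, which affects only the admissible step size.

### D. Proof of Theorem 2

We first dominate the network by a nonnegative linear one, and then estimate the effect of the sample. Finally, we compare SGD with the system (3).

Two known inequalities are used, for $x>0$.

- If $\xi_1,\dots,\xi_T$ are martingale differences in a Hilbert space with norms at most $c$, then $\max_k\|\sum_{j\le k}\xi_j\|\le c\sqrt{2Tx}$ with probability at least $1-2e^{-x}$ [14, Theorem 3.5].
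- Let $Y=\max_f\sum_if(v_i)$, where the $v_i$ are independent and $f$ ranges over a compact family of functions with values in $[0,b]$. Then $Y/b$ is self-bounding, so $Y\le\mathbb EY+\sqrt{2bx\,\mathbb EY}+bx$ with probability at least $1-e^{-x}$ [15, Theorem 6.12].

For a nonnegative vector $\nu\in\mathbb R^n$, let $g_\nu^{(l)}$ be the backpropagated gradient of $\sum_v\nu_v\ell_v$ with respect to $Q^{(l)}$. Put $q_l=\|Q^{(l)}\|_F$ and

$$\|\nu\|_{\mathcal P}=\max_{P\in\mathcal P}\|P^\top\nu\|,\qquad J_\nu=\alpha_\ell\alpha_\sigma^K\max_{P\in\mathcal P}\nu^\top P\,|XQ^{(1)}|.$$

Note that $\|\nu\|_{\mathcal P}\le b\|\nu\|$ and $J_\nu\le Lb\|\nu\|q_1$.

*Lemma 3:* For all weights and all $l\ge2$,

$$\sum_v\nu_v|\ell_v-\ell(0,y_v)|\le J_\nu\prod_{j\ge2}q_j,$$

$$\|g_\nu^{(1)}\|_F\le L\|\nu\|_{\mathcal P}\prod_{j\ge2}q_j,\qquad\|g_\nu^{(l)}\|_F\le J_\nu\prod_{j\ge2,\,j\ne l}q_j.$$

*Proof:* Let $\Omega(Q)=\mathrm{diag}(\|Q_0\|_FI_{n_0},\dots,\|Q_s\|_FI_{n_s})$. This is $\|Q\|_F$ times a matrix of the form $V_l$. Since $B$ is nonnegative, $|B\,\mathrm{blk}(H)Q|\le B\,\Omega(Q)|H|$ entrywise. Induction over the layers gives

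$$|H^{(K)}|\le\alpha_\sigma^K\,B\,\Omega(Q^{(K)})B\cdots\Omega(Q^{(2)})B\,|XQ^{(1)}|.\tag{6}$$

This proves the first claim.

For any layer $l$ and any direction $D$, the number $\langle g_\nu^{(l)},D\rangle$ is computed by propagating $D$ forward. That is, $Q^{(l)}$ is replaced by $D$, and from layer $l$ onward the activation is replaced by entrywise multiplication by numbers of modulus at most $\alpha_\sigma$. The resulting output obeys (6) with $D$ in place of $Q^{(l)}$. Its row $v$ is paired with a vector of norm at most $\alpha_\ell\nu_v$. Maximizing over $\|D\|_F=1$ gives both gradient bounds. ∎

*Lemma 4:* Let $\omega=\Lambda/\sqrt m$. With probability at least $1-2\delta/3$, we have $\|\hat\mu\|_{\mathcal P}\le\omega$ and, for all weights,

$$J_{\hat\mu}\le L\omega\Big(\frac{\varepsilon r}4+\|Q^{(1)}-Q^{(1)}(0)\|_F\Big).$$

*Proof:* Put $x=\ln(3/\delta)>1$ and $Y=m\|\hat\mu\|_{\mathcal P}$. Writing $P_v$ for row $v$ of $P$,

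$$Y^2\le\max_{P}\sum_i\|P_{v_i}\|^2+\sum_{i\ne j}\langle(B^K)_{v_i},(B^K)_{v_j}\rangle.$$

The second sum has mean at most $m^2b^2\|\mu\|^2=m^2b^2/n$.

For the first term, expand each $V_l$ in the coordinate projections onto the orders. This gives $P=\sum_\pi z_\pi P^\pi$ over $\pi\in\{0,\dots,s\}^{K-1}$. Here $z$ is a tensor product of unit vectors, and the $P^\pi$ are fixed nonnegative matrices with sum $B^K$.

Let $\Gamma_v$ be the Gram matrix of the rows $P_v^\pi$. Then $\|P_v\|^2=z^\top\Gamma_vz$, and

$$\|\Gamma_v\|_F\le\mathrm{tr}\,\Gamma_v\le\|(B^K)_v\|^2\le b^2.$$

The first term is therefore at most $m\beta_K^2+\|\sum_i(\Gamma_{v_i}-\mathbb E\Gamma_{v_i})\|_F$, which has mean at most $m\beta_K^2+\sqrt m\,b^2$. Hence

$$\mathbb EY\le\sqrt m\,\beta_K+b\big(m^{1/4}+m/\sqrt n\big)\le3b\sqrt m.$$

Also, $Y$ is the maximum of $\sum_i(Pa)_{v_i}$ over $P\in\mathcal P$ and nonnegative unit vectors $a$, and each summand lies in $[0,b]$. The self-bounding inequality gives $Y/\sqrt m\le\beta_K+5b\zeta\le\Lambda$ with probability at least $1-e^{-x}$.

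Next, let $a_0=|XQ^{(1)}(0)|$. The variables $Y_i=(B^Ka_0)_{v_i}/(br\|X\|_2)$ lie in $[0,1]$ and have mean at most $n^{-1/2}$. Since $e^{Y_i}\le1+2Y_i$, Markov's inequality gives $\sum_iY_i\le2m/\sqrt n+x$ with probability at least $1-e^{-x}$. In that case,

$$\hat\mu^\top B^Ka_0\le\frac{2b\zeta}{\sqrt m}\,r\|X\|_2\le\frac{\varepsilon\omega}4\,r\|X\|_2.$$

The claim follows from $|XQ^{(1)}|\le a_0+|X(Q^{(1)}-Q^{(1)}(0))|$. ∎

*Proof (Proof of Theorem 2):* The bound on $G_0$ fails with probability at most $\delta/3$, by Hoeffding's inequality. Fix a training set satisfying Lemma 4. We may assume that the right side of (5) is finite.

*Step 1: the comparison curve.* Put $\theta=\eta L\omega r^{K-2}$. For $0\le k\le T$, let $W_k$ and $U_k$ be the values of $W$ and $U$ at time $(1+\varepsilon)\theta k+\varepsilon$. Then $W_0\ge\varepsilon$ and $U_0\ge1+\varepsilon^2/3$. Moreover,

$$U_k^{K-2}\le2/\varepsilon.\tag{7}$$

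This is clear for $K\le2$. For $K\ge3$, the time remaining until blow-up is at least $\varepsilon$, so

$$\varepsilon\le\int_{W_k}^\infty\frac{dw}{(1+w^2)^{(K-1)/2}}\le U_k^{3-K}\arcsin\frac1{U_k}\le2U_k^{2-K}.$$

Let $\mathcal H_k$ be the statement that, after $k$ steps,

$$\frac{\varepsilon r}4+\|Q^{(1)}-Q^{(1)}(0)\|_F\le rW_k\qquad\text{and}\qquad q_l\le rU_k\ \ (l\ge2).$$

It holds for $k=0$, and it implies $q_1\le r(1+W_k)\le2rU_k$.

*Step 2: the noise.* Under $\mathcal H_{j-1}$, Lemma 3 bounds each single-sample gradient at step $j$, in each layer, by $2Lb(rU_{j-1})^{K-1}$. Let $\xi_j^{(l)}$ be the sampled gradient minus $g_{\hat\mu}^{(l)}$, divided by $U_{j-1}^{K-1}$. Set it to zero if $\mathcal H_{j-1}$ fails.

These are martingale differences of norm at most $4Lbr^{K-1}$. With probability at least $1-1/m$ over $\mathsf A$, all their partial sums, in all layers, have norm at most $4Lbr^{K-1}\sqrt{2T\ln(2Km)}$.

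We work on this event. The factors $U_{j-1}^{K-1}$ are nondecreasing, so summation by parts, (4) and (7) give

$$\eta\Big\|\sum_{j\le k}U_{j-1}^{K-1}\xi_j^{(l)}\Big\|_F\le\frac{8\sqrt2\,\varepsilon^3}{140}\,rU_k^{K-1}\le\frac{\varepsilon^2}6\,rU_k.\tag{8}$$

*Step 3: the induction.* Suppose that $\mathcal H_0,\dots,\mathcal H_{k-1}$ hold. By Lemmas 3 and 4, the mean gradients move the first layer by at most

$$r\theta\sum_{j<k}U_j^{K-1}\le r\,\frac{W_k-W_0}{1+\varepsilon}.$$

They move each later layer by at most

$$r\theta\sum_{j<k}W_jU_j^{K-2}\le r\,\frac{U_k-U_0}{1+\varepsilon}.$$

Both inequalities hold because the derivatives in (3) are nondecreasing. The remaining margins are

$$W_k-\frac{W_k-W_0}{1+\varepsilon}\ge\frac\varepsilon2(W_k+1)\ge\frac\varepsilon4+\frac{\varepsilon^2}6U_k,$$

$$U_k-1-\frac{U_k-U_0}{1+\varepsilon}=\frac{\varepsilon(U_k-1)+(U_0-1)}{1+\varepsilon}\ge\frac{\varepsilon^2}6U_k.$$

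They absorb the noise (8), so $\mathcal H_k$ holds.

*Step 4: the gap.* Under $\mathcal H_T$, Lemma 3 with $\nu=\hat\mu$ and with $\nu=\mu$ gives

$$\sum_v(\mu_v-\hat\mu_v)\ell_v-G_0\le Lr^KU_T^{K-1}\Big(\omega W_T+\frac b{\sqrt n}(1+W_T)\Big).$$

Since $b/\sqrt n\le\varepsilon^2\omega/8$ and $1+W_T\le2W_T/\varepsilon$, this is at most the last term of (5). Outside the event of Step 2, the left side is at most $2\gamma_\ell$. Averaging over $\mathsf A$ completes the proof. ∎

Step 4 bounds the two risks separately. Thus, while (5) is small, both stay close to those of the zero predictor. The next result shows that in the worst case the gap opens as soon as the network begins to fit.

### E. A Matching Lower Bound

Taking disjoint copies of a complex changes neither $\beta_K$ nor $b$.

*Theorem 3:* Fix a complex $\mathcal C$ of order at least one with $n_{\mathcal C}$ simplices, a depth $K$, a radius $r>0$, and $\varepsilon,\delta\in(0,1)$. There is an $m_0$ with the following property. Let $m\ge m_0$ and $\vartheta>0$, let $N$ and $T$ be sufficiently large in terms of all these data, and put $\eta=\vartheta/T$.

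On $N$ disjoint copies of $\mathcal C$, there is an SCN network satisfying Assumptions 1–3, with $L=\gamma_\ell=1$ and $G_0=0$, such that with probability at least $1-\delta$,

$$G(\mathsf T)\ge(1-\varepsilon)\min\left\{\frac1{8n_{\mathcal C}},\ \frac{\beta_Kr^K}{\sqrt m}\,\Psi_K\!\Big((1-\varepsilon)\frac{\eta T\beta_Kr^{K-2}}{\sqrt m}\Big)\right\}.\tag{9}$$

The loss is smooth. The activation may be ELU, or ReLU with $\sigma'(0)=1$.

*Proof:* *Construction.* Take $X=I$, width one, and equal labels. Let $\ell:\mathbb R\to[0,1]$ be a fixed smooth, nonincreasing, 1-Lipschitz function with $\ell(f)=\frac12-f$ for $|f|\le\frac14$.

Let $P_*\in\mathcal P$ attain $\beta_K$, with unit vectors $u^{(2)},\dots,u^{(K)}$. Start from $Q^{(1)}=0$ and $Q^{(l)}=ru^{(l)}$. Every update is entrywise nonnegative, so all preactivations remain nonnegative and the activation acts as the identity.

Call the position of a simplex within its copy its *type*. For large $m$, and then large $N$, the following hold with probability at least $1-\delta$.

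- The samples lie in distinct copies.
- Every type has frequency at least $1/(2n_{\mathcal C})$.
- We have $\omega:=\|P_*^\top\hat\mu\|\ge(1-\varepsilon/2)\beta_K/\sqrt m$.

The last two follow from the law of large numbers, since $m\omega^2\ge\frac1m\sum_i\|(P_*)_{v_i}\|^2$. Fix such a training set. Unsampled copies keep output zero, so the population risk is always at least $\frac12-m/N$.

*The gradient flow.* Consider the gradient flow of the empirical risk. It exists for all time, because the integral of its squared speed is at most one. By symmetry, samples of the same type have equal outputs.

Suppose that some training output reaches $\frac14$ by time $\vartheta$. At the first such moment, the empirical risk is at most $\frac12-1/(8n_{\mathcal C})$, and it never increases afterwards.

Otherwise, on $[0,\vartheta]$ the flow is gradient ascent on $\Phi=\hat\mu^\top H^{(K)}$, and the empirical risk is $\frac12-\Phi$. The function $\Phi$ is linear in each layer, so $\langle\nabla_l\Phi,Q^{(l)}\rangle=\Phi$. For positive times this gives

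$$\frac d{dt}q_l^2=2\Phi,\qquad\frac{d\Phi}{dt}=\sum_l\|\nabla_l\Phi\|^2\ge\Phi^2\sum_lq_l^{-2}.$$

Hence $q_l^2=r^2+q_1^2$ for $l\ge2$, and the ratio $\Phi/\prod_lq_l$ is nondecreasing. As $t\downarrow0$, we have $Q^{(1)}=t\,r^{K-1}P_*^\top\hat\mu+o(t)$, so the ratio tends to $\omega$. It follows that

$$q_1'=\Phi/q_1\ge\omega\,(r^2+q_1^2)^{(K-1)/2}.$$

Therefore $q_1(t)\ge rW(\omega r^{K-2}t)$ and

$$\Phi(\vartheta)\ge\omega r^K\Psi_K(\omega r^{K-2}\vartheta).$$

In particular, this case cannot occur when the right side is infinite.

In both cases, the flow lowers the empirical risk by at least $(1-\varepsilon/2)$ times the minimum in (9). That minimum is positive and does not depend on $N$ or $T$.

*Passage to SGD.* Only the later layers and the first-layer weights on the $m$ sampled copies move. Their dynamics depend on the sequence of types, for which there are finitely many choices, and not on $N$.

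On a compact neighborhood of the path of the flow, the single-sample gradients are bounded and Lipschitz. The noise accumulated before leaving this neighborhood has second moment $O(\eta^2T)=O(\vartheta^2/T)$. By Doob's and Grönwall's inequalities, the final SGD iterate converges in probability to the flow at time $\vartheta$ as $T\to\infty$. The loss is bounded, so the expected empirical risk converges as well. Taking $N$ and $T$ large gives (9). ∎

For $\beta>0$, define the critical times

$$\vartheta_2=\frac{\sqrt m\,\ln m}{4L\beta},\qquad\vartheta_K=\frac{t_K\sqrt m}{L\beta r^{K-2}}\quad(K\ge3).$$

*Corollary 2 (Overfitting Times):* Fix $K,L,r,\gamma_\ell,\delta$, $\beta>0$ and $a\in(0,1)$. Consider problems satisfying Assumptions 1–3 with $\beta_K\le\beta$, $m\to\infty$, $b\zeta\to0$ and $\eta b\sqrt{T\ln m}\to0$. With probability at least $1-\delta$:

- If $K=1$, then $G(\mathsf T)\le(1+a)L^2\beta^2\eta T/m+O(m^{-1/2})$.
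- If $K=2$ and $\eta T\le(1-a)\vartheta_2$, then $G(\mathsf T)\le O(m^{-a/4})$.
- If $K\ge3$ and $\eta T\le(1-a)\vartheta_K$, then $G(\mathsf T)\le O(m^{-1/2})$.

Conversely, copies of any fixed complex $\mathcal C$ give such problems, with $L=1$ and $\beta=\beta_K$, for which the following hold with probability at least $1-\delta$:

- If $K=1$, then $G(\mathsf T)\ge(1-a)\min\{1/(8n_{\mathcal C}),\beta^2\eta T/m\}$.
- If $K\ge2$ and $\eta T=(1+a)\vartheta_K$, then $G(\mathsf T)\ge1/(16n_{\mathcal C})$ for large $m$.

*Proof:* Apply Theorems 2 and 3 with a fixed $\varepsilon$ that is small in terms of $a$ and $K$. Condition (4) eventually holds, and $\Lambda\le\beta+o(1)$. For $K=1$, use $\Psi_1(t)=t$. For $K=2$, use $\Psi_2(\frac c4\ln m)\sim m^{c/2}/4$ for fixed $c>0$. For $K\ge3$, use that $\Psi_K$ is finite exactly on $[0,t_K)$. The examples of Theorem 3 meet the limiting conditions when $N$ and $T$ grow fast enough. ∎

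With the other parameters fixed, the step size condition of Corollary 2 holds at the critical times once the number of epochs satisfies $T/m\gg b^2\ln^3m$.

### F. The Single-Layer Model

For the model of (1), the restrictions on the step size and the initial weights can be dropped.

*Proposition 1:* Let $K=1$, with any $\eta>0$ and any fixed initial weights. Let Assumption 1 hold, except that $\sigma(0)$ may be arbitrary.

(a) Let $\mu$ be any distribution on $\mathcal S$, and put $\varrho=(1+\sqrt{\ln(2/\delta)})/\sqrt m$. With probability at least $1-\delta$,

$$G(\mathsf T)\le\eta L^2\|B\|_2^2\,\varrho\,\min\big\{T,\ T(\|\mu\|+\varrho)+\sqrt T\big\}+\gamma_\ell\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

(b) Under Assumption 2, with scalar output and unit simplex weights, $\mathbb EG(\mathsf T)\le2500\,L^2\eta T/m$ for every order $s$.

Since $\kappa\ge2\eta TL^2\|B\|_2^2$, the bound in (a) is at most a constant multiple of (1) for $\delta\le\frac12$. It grows only linearly in $T$.

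*Proof:* (a) Let $\mathbf n\in\mathbb N^n$ count the visits of SGD to each simplex. The total update is $-\eta X^\top B^\top D$ for a matrix $D$ with $|D|\le\alpha_\ell\alpha_\sigma\mathbf n$. By the Cauchy–Schwarz inequality, the final gap exceeds the initial one by at most

$$\eta L^2\|B\|_2^2\,\|\mu-\hat\mu\|\,\|\mathbf n\|.$$

We have $\|\mathbf n\|\le T$ and $\mathbb E_{\mathsf A}\|\mathbf n\|\le T\|\hat\mu\|+\sqrt T$. The variable $\|\mu-\hat\mu\|$ has mean at most $m^{-1/2}$, and changing one sample changes it by at most $\sqrt2/m$. By McDiarmid's inequality, it is at most $\varrho$ with probability at least $1-\delta/2$. Hoeffding's inequality bounds the initial gap.

(b) Put $M=BXX^\top B^\top$ and $L_0=\alpha_\ell\alpha_\sigma$. Condition on $\mathsf A$, and let $T_i$ be the number of draws of index $i$. Draw an independent sample $v_1',\dots,v_m'$. If $f_0$ is the initial preactivation, the final one belongs to the class

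$$\Big\{v\mapsto f_0(v)+\sum_i\big(c_iM_{v,v_i}+c_i'M_{v,v_i'}\big):\ |c_i|,|c_i'|\le\eta L_0T_i\Big\}.$$

This class is unchanged when $v_i$ and $v_i'$ are exchanged, so we may symmetrize with independent uniform signs $\chi_j$. The contraction inequality [16] states that $\mathbb E\sup_f\sum_j\chi_j\phi_j(f_j)\le L_0\,\mathbb E\sup_f\sum_j\chi_jf_j$ for $L_0$-Lipschitz functions $\phi_j$. It bounds the expected gap by

$$\frac{2\eta L_0^2}m\sum_iT_i\;\mathbb E\Big(\Big|\sum_j\chi_jM_{v_j,v_i}\Big|+\Big|\sum_j\chi_jM_{v_j,v_i'}\Big|\Big).$$

Each inner sum has second moment at most

$$\frac1n\sum_vM_{vv}^2+\frac m{n^2}\|M\|_F^2\le\frac2n\|M\|_F^2.$$

Since $0\preceq M\preceq\|X\|_2^2BB^\top$, Corollary 1 with $K=2$ gives $\|M\|_F\le21^2\sqrt n\,\|X\|_2^2$. Finally, $\sum_iT_i=T$ and $4\sqrt2\cdot21^2<2500$. ∎

## V. Conclusion

With unit simplex weights, the norm of the SCN filter can grow linearly with the order, while the moments of its singular values stay bounded. For uniform sampling, large samples, small steps and a low label rate, a root-mean-square singular value determines the worst-case generalization gap at every depth. With bounded features, a second layer shortens the worst-case overfitting time from order $m$ to order $\sqrt m\ln m$, and a third shortens it to order $\sqrt m$.

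The lower bound is proved only in this limit, and it gives no explicit thresholds for $N$ and $T$. We have not determined the sharp constants when a fixed fraction of the simplices is labeled, or the behavior of deep networks when (4) fails. The exact largest filter norm over nonpure complexes of a given order also remains open.
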